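# Logarithmic Expert Annotation for Evaluating Sequential Decision Policies over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When logged states and rewards are recorded as text, off-policy evaluation must pay an expert to read them. Existing sequential designs choose how far to read each trajectory from its start, so their cost is linear in the horizon $T$. We ask how many labels are needed if the expert can be sent to any stage of any record. For tabular, time-inhomogeneous Markov decision processes with well-covered states, we determine the minimax risk up to constants. It depends on whether the target policy keeps every action of the behavior policy, a condition that does not affect the complete-data rate. If it does, and the policies differ, then $n$ records and $N$ labels give mean squared error of order $1/n+(\log T)/N$. A policy can thus be evaluated with fewer labels in total than one trajectory contains. If the target drops even one action, $\log T$ becomes $T/\log(2+nT/N)$. The logarithmic rate comes from an exact backward simulation that locates the few relevant state changes by bisection. We also show that adaptivity and state coverage are both necessary for it.

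## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a new decision rule from trajectories logged under an old one. Over long horizons it relies on the Markov property. Trajectory-level importance weights can have variance exponential in $T$. With observed states, a normalized value can instead be estimated with mean squared error $O(1/n)$ (Kallus and Uehara, 2020; Yin and Wang, 2020).

Chae, Nwankwo, Qin and Zhou (2026) consider applications in which the state must be bought. A client's progress is written in casenotes, an expert codes it at a cost, and the code becomes part of the next state. They annotate a random prefix of each record and find the variance-minimizing continuation probabilities for a fixed horizon. Their experiments have two stages, but a daily model of the same records would have hundreds.

We ask whether the number of labels must grow in proportion to the horizon. There is a natural reason to think so. The transition kernels are unknown and unrelated across stages, and the target changes the action distribution at every stage. The Markov property also seems usable only where a state has been labeled.

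We show that $\Theta(\log T)$ labels are nevertheless necessary and sufficient for fixed accuracy, provided the target gives positive probability to every logged action. The method needs no mixing, stationarity, fully labeled pilot or informative proxy. If the target drops an action, nearly linearly many labels are required (Table 1). The two target policies of Chae et al. fall on opposite sides of this divide. Equal exposure on LMArena keeps all three actions, while shifting outreach up one quintile never assigns the lowest quintile.

**Table 1.** Total labels needed for a small fixed mean squared error, with $n=T$ records and $\pi_e\ne\pi_b$.

| Annotation protocol | Target keeps every action | Target drops an action |
|---|---|---|
| Prefixes only | $\Omega(T)$ | $\Omega(T)$ |
| Any stages, chosen before seeing labels | $\Omega(T/\log T)$ | $\Omega(T/\log T)$ |
| Any stages, chosen adaptively | $\Theta(\log T)$ | $\Theta(T/\log T)$ |

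Our method follows a random *set* of states backward in time. Although a trajectory may change state at every step, this set departs from its most likely course only a bounded number of times on average. We generate each departure, with exactly the right probability, by bisecting a few logged records.

## 2 Problem Setup

**Full-data sequential target.** A record is a trajectory $(S_0,A_0,\dots,A_{T-1},S_T)$ of a Markov decision process, with $T\ge3$. The initial law and the kernels $P_t(y\mid x,a)$ are unknown, and the kernels may vary arbitrarily with $t$.

The state is $S_t=(S_t',X_t)$. Here $S'_t$ is observed, and $X_t$ is a discrete expert label that includes the reward $R_t=r(S_t)\in[0,1]$. This is the reward–state setting of Chae et al., with each reward indexed by the state it enters.

Observed states and actions range over fixed finite sets. The policies $\pi_b(a\mid s')$ and $\pi_e(a\mid s')$ are known. We write $P^b_t,P^e_t$ for their state-to-state kernels and $d^b_t,d^e_t$ for their state marginals. The target is

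$$\Phi=\sum_{t=1}^T\omega_t\,\mathbb E_{e}[R_t],$$

where $\omega$ is a known probability vector with $\sum_{t\ge T/2}\omega_t\ge1/4$. Terminal and average rewards both qualify. Only the lower bounds use this restriction on $\omega$.

**Assumption 1 (Overlap and coverage).** There are known constants $W\ge2$ and $0<c\le1/4$ such that $\pi_e\le W\pi_b$, and $d_t^b(x)\ge c$ for every $t$ and every $x$ in the support $\mathcal S_t$ of $d^b_t$.

This is the minimum-occupancy condition of Yin and Wang (2020). It implies $|\mathcal S_t|\le1/c$.

Let $w=\pi_e/\pi_b$ on logged actions. The target *drops an action* if $w$ vanishes somewhere. Otherwise the following condition holds.

**Assumption 2 (Reverse overlap).** $\pi_e\ge\eta\pi_b$ for some $\eta\in(0,1]$.

**Annotation protocols.** We have $n$ independent records logged under $\pi_b$. Observed states, actions and text proxies are free. One label reveals $X_t$ at one stage of one record. A protocol requests at most $N\ge1$ labels, adaptively and possibly at random, and returns $\hat\Phi$. Define

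$$\mathcal R(n,N)=\inf_{\text{protocols}}\ \sup\ \mathbb E(\hat\Phi-\Phi)^2,$$

where the supremum is over all processes satisfying Assumption 1 and all proxy mechanisms.

A *prefix* protocol labels stage $t$ of a record only after stages $1,\dots,t-1$. A *one-shot* protocol chooses all its requests from the free data.

## 3 Related Work

**Budgeted annotation.** Zrnic and Candès (2024) optimize labeling probabilities for single-stage inference. Xiang et al. (2026) allocate counterfactual annotations in contextual bandits. The closest work is Chae et al. (2026), whose model we adopt. They optimize the asymptotic variance of a doubly robust estimator over prefix designs. We optimize over all protocols and estimators, and track the horizon in finite samples.

**OPE with observed and hidden states.** The tabular estimators of Xie et al. (2019) and Yin and Wang (2020) use every state of every record. Hindsight observability (Lee et al., 2023) also reveals whole latent trajectories. Without labels, guarantees rest on conditions such as mixing (Hu and Wager, 2023) or informative observations (Uehara et al., 2023). Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent logging.

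Erasing the hidden state is a familiar device in such lower bounds, and we use it when an action is dropped. Our upper bound for that case adapts trajectory stitching (Fonteneau et al., 2010; Mandel et al., 2016). Our main contribution is the logarithmic case. We know of no earlier guarantee for this model that uses $o(T)$ labels and polynomially many records.

**Inhomogeneous chains and exact simulation.** Our backward process is a voter model (Holley and Liggett, 1975), related to evolving sets (Morris and Peres, 2005). Sequences of sets that a chain rarely crosses appear in the decomposition–separation theorem (Sonin, 2008). Proposition 2 is analogous to the weight bound of Braverman et al. (2014) for regular branching programs. Touri and Nedić (2014) bound state probabilities from below for balanced, strongly aperiodic chains. Proposition 1 instead transfers such a bound between two arbitrary comparable chains.

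We also use noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007), Poisson thinning (Lewis and Shedler, 1979) and Bernoulli factories (Nacu and Peres, 2005; Huber, 2016).

## 4 Method

Assumptions 1 and 2 hold throughout this section. We construct a coin whose probability of heads is $\Phi$. All proofs are deferred to the appendices.

### 4.1 A backward representation of the value

Small changes in the action distribution could conceivably accumulate over many stages and empty a state. Reverse overlap prevents this, uniformly in the horizon.

**Proposition 1 (Coverage transfer).** For all $t$ and $x\in\mathcal S_t$,
$$d_t^e(x)\ge c_e:=\exp\{-4W/(\eta c)\}.$$

**Definition 1 (Backward set process).** Draw $\tau\sim\omega$ and $U\sim\mathrm{Unif}[0,1]$ independently, and put $J_\tau=\{x\in\mathcal S_\tau:r(x)>U\}$. Given $J_{u+1}$, include each $x\in\mathcal S_u$ in $J_u$ independently with probability $P_u^e(x,J_{u+1})$.

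We measure the randomness of one step by
$$g_u(J)=\sum_{x\in\mathcal S_u}\min\{P_u^e(x,J),\,1-P_u^e(x,J)\}.$$

**Proposition 2 (Unbiasedness and bounded total randomness).**
$$\mathbb E\,d_0^b(J_0)=\Phi,\qquad \mathbb E\sum_{u<\tau}g_u(J_{u+1})\le\frac1{2c_e^2}.$$

Thus most steps are nearly deterministic. The task is to skip them without knowing where they are.

### 4.2 Locating state changes by bisection

**Reference panel.** Set aside $m$ records as a panel. The remaining records are *fresh* until first used. To *buy* a stage is to label it in every panel record. Stages are bought only on demand, and the labels are kept.

Given a current position $(t,J)$ with $J\subseteq\mathcal S_t$, define for $u\le t$
$$h_u(x)=\mathbb P_b(S_t\in J\mid S_u=x),\qquad v_u=\mathbb E_b\big[h_u(S_u)\{1-h_u(S_u)\}\big].$$
By the Markov property, $v_u$ is nonincreasing in $u$, and $v_t=0$. Hats denote the same quantities under the panel's empirical distribution.

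Put $\delta=c/(64W)$. The panel is *accurate* if, for all $u\le t$, $J\subseteq\mathcal S_t$ and $x\in\mathcal S_u$,
$$\hat d^b_u(x)\ge c/2,\qquad|\hat h_u(x)-h_u(x)|\le\delta/4,\qquad|\hat v_u-v_u|\le\delta/4.$$

An accurate panel supplies the following coins at $O(1/c)$ expected labels per flip, without buying a stage.

- For bias $\hat h_u(x)$, sample panel records with replacement until one has $S_u=x$, and report whether its $S_t$ lies in $J$.
- For bias $\hat v_u$, take $x$ from stage $u$ of a random panel record. Flip the first coin twice, and report whether the result is heads followed by tails.

**Lemma 1 (Noisy bisection).** Let $\gamma,\xi\in(0,1)$. Suppose coins have unknown biases $p_0,\dots,p_k$, not necessarily monotone, with $p_0\le\gamma$ and $p_k>\gamma+\xi$. There is a procedure that uses $O(\xi^{-2}\log(k+1))$ expected flips and, with probability at least $3/4$, returns $i<k$ such that
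$$p_i\le\gamma+\xi,\qquad p_{i+1}\ge\gamma-\xi.$$

**Choosing a window.** Buy stages $0$ and $t$. If $\hat v_0\le3\delta/2$, set $s=0$. Otherwise apply Lemma 1 to $\hat v_t,\dots,\hat v_0$ with $(\gamma,\xi)=(\delta,\delta/2)$. Check its answer by buying the two stages involved, and repeat until $\hat v_s\le3\delta/2$ and $\hat v_{s-1}\ge\delta/2$. For an accurate panel,
$$v_s\le2\delta,\qquad\text{and either } s=0\text{ or }v_{s-1}\ge\delta/4.\tag{1}$$

For $s\le u\le t$, let $K_u=\{x:\hat h_u(x)>1/2\}$, so that $K_t=J$. A path *crosses* at step $u\in[s,t)$ if
$$\mathbf 1\{S_u\in K_u\}\ne\mathbf 1\{S_{u+1}\in K_{u+1}\}.$$
Let $q_u(x)$ be the probability of crossing at step $u$ from $x$ under the *target* kernel.

**Scanning a record.** Label stages $s$ and $t$. If $S_s\notin K_s$ and $S_t\in K_t$, apply Lemma 1 to the biases $\hat h_u(S_u)$, $s\le u\le t$, with $(\gamma,\xi)=(1/2,1/4)$. Label $S_u$ only when its coin is needed, and report the step returned. If $S_s\in K_s$ and $S_t\notin K_t$, use $1-\hat h_u(S_u)$ instead. Otherwise report nothing.

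A scan can miss crossings. Its detection probability is
$$\theta_u(x,y)=\mathbb P_b(\text{the scan reports }u\mid S_u=x,\ S_{u+1}=y).$$

### 4.3 Feasible annotation algorithm

**Algorithm 1 (One replicate).** Draw $(t,J)=(\tau,J_\tau)$ as in Definition 1, buying stage $\tau$. While $t>0$, perform the following *round*.

1. **Window.** Choose $s$ as above.
2. **Scan.** Scan a $\mathrm{Poisson}(8W/c)$ number of fresh records. For each report $u$, read the transition $(x,a,y)$ at step $u$ and buy stages $u$ and $u+1$. Discard the report unless it is a crossing.
3. **Thin.** For each remaining report, draw $V\sim\mathrm{Unif}[0,1]$ and *mark* the pair $(u,x)$ with probability
$$\frac{w(x,a)}{W}\cdot\frac{c/8}{p},\qquad p=d_u^b(x)\,\theta_u(x,y)\,\{1-Vq_u(x)\}.\tag{2}$$
4. **Move.** If there is a mark, let $u$ be the largest marked step and set
$$(t,J)\leftarrow\big(u,\ K_u\triangle\{x:(u,x)\text{ is marked}\}\big).$$
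Otherwise set $(t,J)\leftarrow(s,K_s)$ and, if $s\ge1$, take one step of Definition 1 directly.

When $t=0$, label stage $0$ of a fresh record and output $\mathbf 1\{S_0\in J\}$.

The number $p$ is unknown, but it never has to be estimated. Appendix A.3 builds a coin of bias $p$ by splicing two records, and converts it into a coin of bias (2).

Define the cost of a replicate as
$$Y=\#\{\text{fresh records}\}+\#\{\text{requests to buy a stage}\}+\frac{\#\{\text{other label requests}\}}{\log T}.$$

**Proposition 3 (Exact simulation).** Conditional on any accurate panel, Algorithm 1 outputs a $\mathrm{Bernoulli}(\Phi)$ variable. Its expected cost is at most a constant $C_1=(W/(\eta c\,c_e))^{O(1)}$.

Our estimator averages replicates that share one panel, truncated to respect the budgets.

## 5 Analysis

### 5.1 Minimax label complexity

**Theorem 1 (Logarithmic annotation).** Under Assumptions 1 and 2, there is an absolute constant $C_0$ such that for all $n\ge\log^2T$,
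$$\mathcal R(n,N)\le e^{C_0W/(\eta c)}\Big(\frac1n+\frac{\log T}{N}\Big).$$

An annotation fraction of order $(\log T)/T$ therefore attains the full-annotation rate. If a better lower bound $c_e$ on the target's state probabilities is known, the same proof gives the polynomial constant $(W/(\eta c\,c_e))^{O(1)}$.

The next result shows that the logarithm and reverse overlap are both necessary.

**Theorem 2 (Minimax risk for every pair of policies).** Suppose Assumption 1 holds and $\log^2T\le n\le e^{\sqrt T}$. Up to constants depending only on $(\pi_b,\pi_e,c)$,
$$\mathcal R(n,N)\asymp\min\Big\{1,\ \frac1n+\frac{\ell}{N}\Big\},$$
where
$$\ell=\begin{cases}1&\text{if }\pi_e=\pi_b,\\[2pt] \log T&\text{if }\pi_e\ne\pi_b\text{ and no action is dropped},\\[2pt] T/\log(2+nT/N)&\text{if an action is dropped.}\end{cases}$$
The lower bounds hold already for binary labels.

### 5.2 Necessity of adaptivity and coverage

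**Theorem 3 (Restricted designs and weak coverage).** Let $\pi_e\le W\pi_b$ and $\pi_e\ne\pi_b$. There is $a>0$, depending only on the policies, such that:

1. Every prefix protocol has worst-case risk at least $a\min\{1,T/N\}$.
2. Every one-shot protocol has worst-case risk at least $a\min\{1,T/(N\log(nT))\}$.
3. If $c\le a$, then
$$\mathcal R(n,N)\ge a\min\Big\{1,\ \frac{c^2\min(T,e^{a/c})}{N\log(nT)}\Big\}.$$

Part 3 shows that the constant in Theorem 1 must be exponential in $1/c$. The two results also give a threshold. Fix distinct policies with the same support, take $n=T$, and let $c$ vary with $T$. The risk can tend to zero using $T^{o(1)}$ labels if and only if $c\log T\to\infty$.

## 6 Conclusion

Under state coverage, the annotation cost of a policy change is logarithmic in the horizon if every logged action is kept, and nearly linear otherwise. Obtaining the saving requires letting earlier labels determine which stage is read next.

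**Limitations.** We assume exact labels, a tabular Markov state and a known behavior policy. Each stage costs one label regardless of reading order, which may fail if annotators need the preceding notes. The risk is a worst case over proxies, so good proxies may help on particular datasets. The constants are large and we report no experiments. In particular, the results do not imply an improvement on the two-stage studies of Chae et al.

## A Proofs of method

### A.1 Proof of Proposition 1

Put $\lambda=4W/(\eta c)$. We prove by induction that every nonempty $J\subseteq\mathcal S_t$ satisfies
$$d_t^e(J)\ge\exp\{-\lambda(1-d_t^b(J))\}.\tag{3}$$
At $t=0$ the marginals agree, and (3) follows from $\log z\ge-(1-z)/c$ on $[c,1]$.

Fix a nonempty $J\subseteq\mathcal S_{t+1}$ and let $h(x)=P_t^b(x,J)$. Since $\eta P^b_t\le P^e_t\le WP^b_t$,
$$P_t^e(x,J)\ge\psi(h(x)),\qquad\psi(z)=\max\{\eta z,\ 1-W(1-z)\}.$$
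Here $\psi(0)=0$, $\psi(1)=1$ and $\eta\le\psi'\le W$ almost everywhere.

Let $u(z)=d_t^b\{h>z\}$, and let $\bar u=\int_0^1u=d^b_{t+1}(J)\ge c$. Define
$$Z=u-\bar u,\qquad F=e^{\lambda Z}\mathbf 1\{u>0\}-1.$$
The layer-cake formula and the induction hypothesis give
$$d_{t+1}^e(J)\ge\int_0^1\psi'(z)\,d_t^e\{h>z\}\,dz\ge e^{-\lambda(1-\bar u)}\Big(1+\int_0^1\psi'F\Big).$$
It remains to show $\int\psi'F\ge0$.

Where $Z\ge0$, we have $F\ge\lambda Z+\lambda^2Z^2/2$. Where $Z<0$, we have $0\ge F\ge-\min\{1,\lambda|Z|\}$. This includes the case $u=0$, because then $\lambda|Z|\ge\lambda c\ge1$.

Write $\mu=\int Z_+=\int Z_-$. The sets $\{h>z\}$ are nested, so distinct values of $Z$ differ by at least $c$. Hence one of two cases holds.

- *All negative values of $Z$ are at most $-c/2$.* The negative part of $\psi'F$ integrates to at most $2W\mu/c$. The positive part integrates to at least $\eta\lambda\mu=4W\mu/c$.
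- *All positive values of $Z$ are at least $c/2$.* The negative part integrates to at most $W\lambda\mu$. The positive part integrates to at least $\eta\lambda^2c\mu/4=W\lambda\mu$.

This proves (3). Taking $J=\{x\}$ finishes the proof. ∎

### A.2 Proof of Proposition 2

Condition on $(\tau,J_\tau)$. Since
$$\mathbb E[d_u^e(J_u)\mid J_{u+1}]=\sum_xd_u^e(x)P_u^e(x,J_{u+1})=d_{u+1}^e(J_{u+1}),$$
the sequence $d_u^e(J_u)$ is a $[0,1]$-valued martingale as $u$ decreases. Averaging over $(\tau,U)$ and using $d^e_0=d_0^b$ gives the first claim.

With $p_x=P_u^e(x,J_{u+1})$, the conditional variance of an increment is
$$\sum_xd_u^e(x)^2p_x(1-p_x)\ge\tfrac12c_e^2\,g_u(J_{u+1}).$$
The expected sum of these variances is at most $1/4$. ∎

### A.3 Proof of Proposition 3

Fix an accurate panel. Consider one round, conditional on its past and on the window $s$.

**Crossings are rare and detectable.** Put $\alpha=4\delta/c=1/(16W)$. For $s\le u\le t$, (1) gives
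$$\min\{h_u(x),1-h_u(x)\}\le2v_u/c\le\alpha.$$
Consequently $\hat h_u(x)\notin(1/8,7/8)$, and $K_u=\{h_u>1/2\}$. In particular, every call to Lemma 1 in a scan meets its hypotheses.

Under $\pi_b$, the process $h_u(S_u)$ is a martingale. Apply Doob's maximal inequality to it, or to one minus it. Given $S_u=x$, a crossing in $[u,t)$ has probability at most
$$2\min\{h_u(x),1-h_u(x)\}\le2\alpha.$$
Since $P^e_u\le WP^b_u$, it follows that
$$q_u(x)\le2W\alpha=1/8.\tag{4}$$

Averaging the same bound at $u=s$ shows that a crossing anywhere in the window has probability at most $4v_s\le8\delta$. Given $S_u=x$, an earlier crossing therefore has probability at most $8\delta/c=2\alpha$.

Now condition on a crossing $(S_u,S_{u+1})=(x,y)$ of positive probability. By the Markov property, it is the only crossing with probability at least $1-4\alpha\ge7/8$. In that event, $u$ is the only valid answer in Lemma 1. Hence
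$$\theta_u(x,y)\ge\tfrac78\cdot\tfrac34\ge\tfrac12.\tag{5}$$

**The steps can be implemented.** To sample from $P_u^e(x,\cdot)$, label stage $u$ of fresh records until one has $S_u=x$ and passes a coin of bias $w(x,A_u)/W$. Then label its next state. This uses at most $W/c$ records on average. One such sample per state implements a direct step of Definition 1.

A coin with the bias $p$ in (2) is obtained by requiring three tests to succeed.

1. A fresh record has $S_u=x$.
2. Draw further fresh records until one has $S_{u+1}=y$. Splice the first record's states through stage $u$ to this record's states from stage $u+1$ on. A scan of the spliced path must report $u$.
3. Sample a target transition from $(u,x)$. If it is a crossing, fail with probability $V$.

By the Markov property, the spliced path has the law of a behavior state path given $(S_u,S_{u+1})=(x,y)$. Scans do not use actions. The successive success probabilities are therefore $d_u^b(x)$, $\theta_u(x,y)$ and $1-Vq_u(x)$.

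By (4) and (5), $p\ge c/4$. Lemma 2 in Appendix C, with $\kappa=c/8$, now produces the coin (2) from $O(c^{-2})$ expected flips.

The window search needs at most $4/3$ attempts on average. Each use of Lemma 1 costs $(W/c)^{O(1)}\log T$ expected labels. Thus a round has conditional expected cost $(W/c)^{O(1)}$.

**The simulation is exact.** Given $(S_u,S_{u+1})$, the action $A_u$ is independent of all other states. A scanned record therefore reports the transition $(u,x,a,y)$ with probability
$$d_u^b(x)\,\pi_b(a\mid x)\,P_u(y\mid x,a)\,\theta_u(x,y).$$
Each scanned record yields at most one mark. By Poisson splitting, the numbers of marks at the different pairs $(u,x)$ are independent Poisson variables. By (2), their means are
$$\sum_{a}\ \sum_{y\text{ crossing}}\pi_e(a\mid x)P_u(y\mid x,a)\int_0^1\frac{dz}{1-zq_u(x)}=-\log(1-q_u(x)).$$
So the pairs are marked independently, each with probability exactly $q_u(x)$.

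In Definition 1, if $J_{u+1}=K_{u+1}$, then $J_u\triangle K_u$ contains each $x$ independently with probability $q_u(x)$. Read the marks in the order $u=t-1,t-2,\dots$, stopping at the first marked step. This generates the backward set process, with $J_u=K_u$ at the skipped stages. Unread marks are never used, and later rounds use new randomness.

The concatenated rounds thus have the law in Definition 1. By Proposition 2, the output is $\mathrm{Bernoulli}(\Phi)$.

**There are few rounds.** Let $G$ be the sum of $g_u(J_{u+1})$ over the steps a round traverses. By (4), $g_u(K_{u+1})=\sum_xq_u(x)$ for $s\le u<t$. Therefore
$$\mathbb P(\text{the round has a mark})\le\sum_{u=s}^{t-1}\mathbb P(\text{no mark above }u)\,g_u(K_{u+1})\le\mathbb EG.$$

Suppose instead that the round has no mark and $s\ge1$. Extend the notion of crossing to step $s-1$ by setting $K_{s-1}=\{x:P^b_{s-1}(x,K_s)>1/2\}$. The quantity $v_{s-1}$ is the least mean squared error for predicting $\mathbf 1_J(S_t)$ from $S_{s-1}$. Hence
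$$\frac\delta4\le v_{s-1}\le\mathbb P_b\{\mathbf 1_{K_{s-1}}(S_{s-1})\ne\mathbf 1_J(S_t)\}\le\sum_{u=s-1}^{t-1}\mathbb P_b(\text{crossing at }u)\le\frac G\eta.$$
The last inequality uses $P^b_u\le P^e_u/\eta$. At step $s-1$, this is applied to both $K_s$ and its complement.

At most one round has no mark and $s=0$. By Proposition 2, the expected number of rounds is at most
$$1+\Big(1+\frac4{\eta\delta}\Big)\frac1{2c_e^2}.$$
Multiplying by the bound on a round's conditional expected cost proves the proposition. ∎

## B Proofs of estimation results

### B.1 Proof of Theorem 1

In this proof, $C$ denotes constants of size $(W/(\eta c\,c_e))^{O(1)}$. By Proposition 1, these are $e^{O(W/(\eta c))}$.

**Panel size.** Suppose every panel frequency of an event $\{S_u=x,S_t=y\}$, $u\le t$, is within $\zeta=c^2\delta/32$ of its probability. Then $\hat d^b_u(x)\ge c/2$, and
$$|\hat h_u(x)-h_u(x)|\le\frac{\zeta/c+\zeta}{c/2}\le\frac\delta8,\qquad|\hat v_u-v_u|\le\frac\delta8+\frac\zeta c\le\frac\delta4.$$
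By Hoeffding's inequality, the panel is inaccurate with probability at most $2(T+1)^2c^{-2}e^{-2m\zeta^2}$. For $M$ replicates, choose $m\le C\log(TM)$ so that this is at most $1/M$.

**Truncation.** Stop a replicate, with output $0$, just before its cost would exceed $C_1\sqrt M$. Abort the whole procedure, with output $0$, just before the total cost would exceed $2C_1M$. Also abort if an inaccurate panel leaves a step undefined. Otherwise return the average output.

Given an accurate panel, the replicates are independent. By Markov's inequality, truncation introduces bias at most $M^{-1/2}$. The truncated costs lie in $[0,C_1\sqrt M]$ and have mean at most $C_1$. Chernoff's bound therefore limits the abort probability to $e^{-\sqrt M/3}$. Altogether,
$$\mathbb E(\hat\Phi-\Phi)^2\le\frac1M+\frac1M+\frac1{4M}+e^{-\sqrt M/3}\le\frac8M.$$

**Budgets.** The procedure uses at most $m+2C_1M\le C(M+\log T)$ records. No panel stage is paid for twice, so the number of labels is at most
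$$2C_1M\log T+m\min\{2C_1M,\ T+1\}\le CM\log T.$$
Here we used $\min(M,T)\log(TM)\le2M\log T$. This is immediate for $M\le T$. For $M>T$, it follows because $(\log z)/z$ decreases on $[3,\infty)$.

Take $M=\lfloor\min(n,N/\log T)/(2C)\rfloor$. If $M\ge1$ and $n\ge2C\log T$, both budgets hold. If $n<2C\log T$, then $n<4C^2$, since $\log T\le\sqrt n$. In that case, and when $M=0$, the claim follows from $\mathcal R\le1$. ∎

### B.2 Remaining upper bounds in Theorem 2

If $\pi_e=\pi_b$, label one stage drawn from $\omega$ in each of $\min(n,N)$ records, and average the rewards.

For a dropped action, we stitch together $M$ target trajectories. Their initial states are read from $M$ records. Split the steps into $Q=\lceil T/L\rceil$ blocks of length at most $L$. In each block, keep each of the $n$ records with probability
$$W^{-L}\prod_{t\in\text{block}}w(S_t,A_t),$$
which requires no labels.

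Condition on all records through the block's starting stage and on all earlier coins. Records are then kept independently with probability $W^{-L}$. The kept segments independently follow the target law from their starting states.

Label the starting states of kept records in order, until each synthetic trajectory has its own segment with a matching start. Then label those segments' endpoints. If the kept records run out, abort; for the analysis, complete the trajectories with independent target segments. The $M$ resulting trajectories are independent and have the target law. Read each one's reward at an independent stage drawn from $\omega$, and average.

Suppose that
$$ncW^{-L}\ge8\{M+\log(T/c)\},\qquad N\ge3QM/c^2.\tag{6}$$
By Chernoff's bound and a union bound, every block has $M$ kept records from every starting state, except with probability $e^{-M}$.

Within a block, the kept starting states are marginally i.i.d. from the behavior marginal. The waiting time for $M$ occurrences of a given state has mean at most $M/c$ and standard deviation at most $\sqrt M/c$. Sum these times over the at most $Q/c$ block–state pairs. By the inequalities of Minkowski and Chebyshev, the sum exceeds $2QM/c^2$ with probability at most $1/M$. All other labels number at most $(Q+2)M$. Aborting at the label budget therefore leaves risk $O(1/M)$.

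It remains to choose the parameters. Put $z=nT/N$ and $D=\log(2+z)$. For a small constant $a>0$, take
$$L=\Big\lceil\frac{D}{4\log W}\Big\rceil,\qquad M=\lfloor a\min(n,ND/T)\rfloor.$$
If $M=0$, the bound is trivial. Otherwise $n/M\ge\max(1,z/D)/a\ge e^{D/2}/(2a)$. Since $\log T\le\sqrt n$,
$$\frac n{M+\log T}\ge\frac12\sqrt{\frac nM}\ge\frac{W^{L-1}}{\sqrt{8a}}.$$
Also $D\le2T$ in the stated range, so $QM\le aN(4\log W+2)$. Thus (6) holds for small $a$, and the risk is $O(1/n+T/(ND))$. ∎

### B.3 Lower bounds in Theorems 2 and 3

All constructions have constant proxies and a constant observed state. When the policies differ, that state is chosen where they differ, or where an action is dropped. Actions are then i.i.d. The constants $a,C>0$ depend only on the policies.

Each construction has a parameter $\epsilon\in[0,1/4]$ with $|\Phi_\epsilon-\Phi_0|\ge a\epsilon$. Suppose a protocol's transcript satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le K\epsilon^2$. Le Cam's two-point argument and Pinsker's inequality, at $\epsilon=\frac14\min(1,K^{-1/2})$, then give risk at least a constant times $\min(1,1/K)$.

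We bound $K$ by revealing more than the protocol requests. By data processing and the chain rule, the divergence is at most the $\mathbb P_0$-expected sum of the conditional divergences of the revealed pieces. We use
$$\mathrm{KL}\big(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu(1+z))\big)=\mu\{z-\log(1+z)\}\le\mu z^2,\qquad|z|\le\tfrac12.\tag{7}$$

**Basic and prefix bounds.** Let all rewards in a record equal one $\mathrm{Bernoulli}(1/2+\epsilon)$ draw. Then $K\le C\min(n,N)$, which gives the terms $1/n$ and $1/N$ in Theorem 2.

Now replace the rewards before stage $T/2$ by zero. A prefix protocol sees at most $2N/T$ of the draws. This proves Theorem 3(1).

**A slowly changing label.** For distinct policies, choose an action set $A_+$ whose probabilities under $\pi_b$ and $\pi_e$ satisfy $\beta_b>\beta_e$. Overlap forces $\beta_b<1$. Put $f=\mathbf 1_{A_+}-\beta_b$. Let $R_0\sim\mathrm{Bernoulli}(3/4)$ and
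$$R_{t+1}=R_t+Z_t\pmod 2,\qquad Z_t\mid A_t\sim\mathrm{Poi}\Big(\frac{1+\epsilon f(A_t)}T\Big).$$
Both labels always have probability at least $1/4$. By Jensen's inequality,
$$\mathbb E_eR_t=\frac12+\frac14\Big(\mathbb E_e\,e^{-2(1+\epsilon f(A))/T}\Big)^t\ge\frac12+\frac14e^{-2t\{1-\epsilon(\beta_b-\beta_e)\}/T},$$
with equality at $\epsilon=0$. Hence $\Phi_\epsilon-\Phi_0\ge a\epsilon$.

Let $\Xi$ be the maximum of $(\sum_{t\in I}f(A_t))^2/|I|$ over all records and all intervals $I$ of steps. Hoeffding's inequality and a union bound give $\mathbb E\,\Xi\le C\log(nT)$. Given the actions, (7) shows that revealing an interval total $Z_I=\sum_{t\in I}Z_t$ costs divergence at most $\epsilon^2\Xi/T$.

A one-shot protocol's labels are determined by the initial rewards and at most $N$ totals over disjoint intervals. Thus $K\le CN\log(nT)/T$, proving Theorem 3(2).

**The logarithmic bound.** Keep the same model and allow any protocol. We may assume $T$ is large, since otherwise the $1/N$ bound suffices. Split the steps into cells of lengths between $L=\lceil T^{3/4}\rceil$ and $2L$.

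When a record is first queried, reveal $R_0$ and all its cell totals. This costs at most $\epsilon^2\Xi/L$. When stage $t\ge1$ is queried, also *open* the cell containing step $t-1$ by revealing its individual counts.

Given its total $Z_I$, a cell's counts are multinomial. Writing $\bar f_I$ for the cell average of $f(A_t)$, opening the cell costs
$$Z_I\Big\{\log(1+\epsilon\bar f_I)-\frac1{|I|}\sum_{t\in I}\log(1+\epsilon f(A_t))\Big\}\le\epsilon^2Z_I.$$
Therefore
$$K\le\frac{CN\log(nT)}L+\mathbb E_0\sum_{I\text{ opened}}Z_I.\tag{8}$$

Fix the actions and the protocol's random seed. The protocol itself receives at most $N$ bits. Its set of opened cells is therefore one of at most $2^N$ fixed sets, each of size at most $N$.

Under $\mathbb P_0$, cell totals are independent Poisson variables with means at most $2L/T$, independent of the actions. With $\lambda=\log(T/(2L))$, each satisfies $\mathbb E_0e^{\lambda Z_I}\le e$. Jensen's inequality, with the maximum over the $2^N$ sets bounded by their sum, gives
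$$\mathbb E_0\sum_{I\text{ opened}}Z_I\le\frac{\log(2^Ne^N)}\lambda\le\frac{CN}{\log T}.$$
For $n\le e^{\sqrt T}$, the first term of (8) is $O(NT^{-1/4})$. Hence $K\le CN/\log T$, as required.

**Resets.** Fix $1\le H\le T$ and let $R_0\sim\mathrm{Bernoulli}(3/4)$. Each of the first $H$ steps is of one of two kinds. A *reset* draws a new fair reward bit. An *ordinary* step adds an independent $\mathrm{Poi}((1+\epsilon)/H)$ count modulo two. The state is frozen after stage $H$.

The reset pattern will be independent of the bits and counts, with a law that does not depend on $\epsilon$. With $t'=\min(t,H)$,
$$\mathbb E_eR_t=\tfrac12+\tfrac14e^{-2(1+\epsilon)t'/H}\,\mathbb P_e(\text{no reset in the first }t'\text{ steps}).$$
So $|\Phi_\epsilon-\Phi_0|\ge a\epsilon$ whenever the target avoids all resets with probability at least $1/4$.

A *run* is a maximal stretch of ordinary steps. Reveal all the underlying randomness except the counts. Each label then depends on the counts in at most one run. By (7),
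$$K\le H^{-1}\,\mathbb E[\text{total length of the }N\text{ longest runs in the }n\text{ records}].\tag{9}$$

**A dropped action.** Take $H=T$. Let the dropped action, which has behavior probability $\beta>0$, cause the resets. The target never resets.

The expected number of runs of length at least $j$ is at most $nT(1-\beta)^j$. For any integer $j\ge1$, the expectation in (9) is thus at most
$$Nj+nT(1-\beta)^j/\beta.$$
Taking $j=\lceil\beta^{-1}\log(2+nT/N)\rceil$ gives $K\le CN\log(2+nT/N)/T$. This completes the proof of Theorem 2.

**Weak coverage.** Let $k=2\lfloor1/(8c)\rfloor$. Add to the label a walk on $\{1,\dots,k\}$, started uniformly. An action in $A_+$ moves it up with probability $1-\beta_b$. Any other action moves it down with probability $\beta_b$. Moves out of range are suppressed. A step is a reset if it ends with the walk at $k$.

Under $\pi_b$, the walk is symmetric and remains uniform. Given its path, each reward value has probability at least $1/4$. Coverage is therefore at least $1/(4k)\ge c$. From any position, the walk reaches $k$ within $Ck^2$ steps with probability at least $1/2$. The longest run in the data thus has expected length at most $Ck^2\log(nT)$.

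Under $\pi_e$, the ratio of upward to downward probabilities is at most
$$\rho=\max\Big\{\frac12,\ \frac{\beta_e(1-\beta_b)}{(1-\beta_e)\beta_b}\Big\}<1.$$
By reversibility, a walk started at $y$ is at $k$ at any given time with probability at most $\rho^{k-y}$. If $\beta_e=0$, this is immediate.

Set $H=\min\{T,\lfloor\rho^{-k/2}/2\rfloor\}$. The walk starts in its lower half with probability $1/2$, so a union bound shows that the target avoids all resets with probability at least $1/4$. For small $c$, we have $H\ge\min(T,e^{a/c})$. Finally, (9) gives $K\le CN\log(nT)/(c^2H)$, proving Theorem 3(3). ∎

## C Auxiliary lemmas

**Proof of Lemma 1.** Pad the sequence with copies of its last coin until the last index has the form $2^{2^j}$, with $j\ge0$ minimal. Define the *excess* of a left endpoint $l$ as $p_l-\gamma$, and that of a right endpoint $r$ as $\gamma-p_r$. Put
$$\xi_i=\frac\xi{4(i+1)^2},\qquad z_i=2\sum_{i'\le i}\xi_{i'}<\xi,\qquad\varepsilon_i=2^{-i-5}.$$

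We construct procedures $B_i$ that halve a dyadic interval $2^i$ times. With probability at least $1-2\varepsilon_i$, each output endpoint that differs from the corresponding input endpoint will have excess at most $z_i$.

Procedure $B_0$ estimates the midpoint's bias within $\xi_0$, with error probability $\varepsilon_0$. The midpoint becomes the left endpoint if the estimate is at most $\gamma$, and the right endpoint otherwise.

For $i\ge1$, an attempt of $B_i$ calls $B_{i-1}$ twice in succession. It then estimates the new endpoints' excesses within $\xi_i$, with joint error probability $\varepsilon_i$. It accepts if all estimates are at most $z_{i-1}+\xi_i$. Otherwise it restarts from its input.

An attempt is accepted with probability at least $1-4\varepsilon_{i-1}-\varepsilon_i=1-9\varepsilon_i\ge1/2$. It is accepted with a new endpoint of excess above $z_i$ with probability at most $\varepsilon_i$. This proves the guarantee.

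The expected numbers of flips $F_i$ satisfy
$$F_i\le\frac{2F_{i-1}+O((i+1)^5\xi^{-2})}{1-9\varepsilon_i}.$$
Both $\sum_i\varepsilon_i$ and $\sum_i2^{-i}(i+1)^5$ converge, so $F_j=O(2^j\xi^{-2})=O(\xi^{-2}\log(k+1))$.

Run $B_j$ on the padded interval. The original endpoints have nonpositive excess. On success, the final unit interval therefore has both excesses below $\xi$. It cannot lie in the padding, because $p_k>\gamma+\xi$. If the output does lie in the padding, return nothing. ∎

**Lemma 2 (Reciprocal coin).** Let $0<\kappa\le1/32$. A coin of unknown bias $p\ge2\kappa$ can be used to generate an exact $\mathrm{Bernoulli}(\kappa/p)$ variable with at most $10/\kappa^2$ expected flips.

**Proof.** We use Theorem 1 of Huber (2016). For known $C>1$ and $\varepsilon\in(0,1)$, it converts a coin of any unknown bias $p'\le(1-\varepsilon)/C$ into an exact $\mathrm{Bernoulli}(Cp')$ variable, using at most $9.5C/\varepsilon$ expected flips.

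Apply it with $p'=1-p$, $C=1/(1-\kappa)$ and $\varepsilon=\kappa$. This is allowed because $1-2\kappa\le(1-\kappa)^2$. We obtain a coin of bias $q=(1-p)/(1-\kappa)$ at a cost of at most $10/\kappa$ expected flips.

Now repeat the following. With probability $\kappa$, output $1$. Otherwise flip the $q$-coin, output $0$ on tails, and start again on heads. There are at most $1/\kappa$ iterations on average, and the output is $1$ with probability
$$\frac{\kappa}{1-(1-\kappa)q}=\frac\kappa p.\qquad∎$$
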